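\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal $L_\infty$-recovery of Gaussian Random Fields: Matching Sample Complexity Bounds for Every Spectrum and Noise Level}
\author{Claude}
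\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a function to a small error at every input is much harder than learning it on average. Dong and Ma showed that polynomially many samples nevertheless suffice for an isotropic Gaussian random field on $\Sp$ whose spectrum decays with an exponent $\alpha>0$. We determine the sample complexity of this problem for every spectrum, every $d\ge3$ and every noise level, up to absolute constant factors in the sample size and the error. The lower bound holds for adaptive queries. Least squares on uniform samples attains it whenever the error is below the noise level or the sample size is below $e^d$. For errors well below the noise level we also find the exact leading constant. Under the assumption of Dong and Ma, the sample size drops to essentially $(d/\epsilon^2)^{1+1/\alpha}$. We also settle their open case $\alpha=0$: a positive exponent is necessary for polynomial $L_\infty$-recovery. The main new tool is a logarithm-free bound for sample covariances that tolerates polynomially large fourth moments.
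\end{abstract}

\section{Introduction}

An estimate with small mean-squared error can be badly wrong on a small part of the domain. This matters when the estimate is handed to an optimizer, as in bandits and reinforcement learning. The appropriate goal is then $L_\infty$-recovery: given $n$ noisy values of $f$, find $g$ with
\[
\|f-g\|_\infty=\sup_x|f(x)-g(x)|\le\epsilon .
\]
In high dimension this can be intractable even for smooth $f$, because the samples may miss a narrow spike.

Dong and Ma \cite{DM} showed that random functions avoid this obstacle. Let $f$ be an isotropic Gaussian random field on $\Sp$. Its covariance has an eigenvalue $\lambda_k$ on the space of degree-$k$ spherical harmonics, which has dimension $N_k$. If $\lambda_k\lesssim N_k^{-1-\alpha}$ with $\alpha>0$, they recover $f$ from $\mathrm{poly}(d,1/\epsilon)^{1/\alpha}$ uniform samples with unit noise. Three questions remain. First, what is the right polynomial? Their proof uses at least order $d^{28/\alpha}\epsilon^{-4-12/\alpha}$ samples,\footnote{It requires $L_2$ accuracy $\epsilon_1\asymp_\alpha\epsilon^{1+3/\alpha}(c_1c_2)^{-3/\alpha}d^{-4/\alpha}$ with $c_2\asymp d$, and uniform convergence of the loss to within $\epsilon_1^2$.} and their lower bounds concern worst-case functions only. Second, what happens for other spectra, in particular in the case $\alpha=0$ that they leave open? Third, do adaptive queries help?

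Our main result (Theorem~\ref{thm:main}) answers all three. Let $\sigma^2\ge0$ be the noise variance. For any threshold $t>0$, the optimal error at sample size
\[
\frac{\sigma^2}{t}+\sum_kN_k\min\{1,\lambda_k/t\}
\]
is, up to absolute constant factors in both quantities, the expected supremum norm of the field with the capped eigenvalues $\min\{\lambda_k,t\}$. We give a closed formula for this norm. No decay rate or monotonicity of the spectrum is assumed. In the setting of \cite{DM} we obtain the following.
\begin{itemize}
\item Essentially $(d/\epsilon^2)^{1+1/\alpha}$ samples suffice. For the spectrum $N_k^{-1-\alpha}$ the true complexity is a staircase. At unit error, for instance, it is $\Theta(d^{1+\lfloor1/\alpha\rfloor})$ when $1/\alpha>1$ is not an integer (Corollary~\ref{cor:power}).
\item A positive exponent $\alpha$ is necessary for polynomial recovery. For the RBF kernel and constant $\epsilon$, $L_\infty$-recovery takes $d^{(1+o(1))\ln d/\ln\ln d}$ samples, whereas $L_2$-recovery is polynomial (Corollary~\ref{cor:zero}).
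\item As the error tends to zero, uniform sampling is optimal among adaptive schemes up to a factor $1+o(1)$ in the error, uniformly in the dimension and the spectrum (Theorem~\ref{thm:exact}).
\item For a fixed function satisfying the two conditions of \cite[Theorem 4.1]{DM}, we obtain the optimal exponent as well, and weaken the requirement $d\ge10\alpha^{-1}2^{5/\alpha}+2$ to $d\ge2+4/\alpha$ (Theorem~\ref{thm:fixed}).
\end{itemize}

The lower bounds come from averaging a square root of the posterior covariance over all rotations, which turns an arbitrary design into an isotropic problem. The upper bounds need a sample covariance of spherical harmonics to concentrate. Standard inequalities lose a logarithm here, which matters when the noise is small. We remove it by showing that a random vector of squared norm $D$ needs only $O(D)$ samples even if its marginals have fourth moments as large as $D^{1-\beta}$ (Lemma~\ref{lem:cov}). The sharp Sobolev inequality on the sphere supplies such a bound.

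Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects background. Section~\ref{sec:main} states the results and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. The remaining proofs are in the appendices.

\paragraph{Additional notations.} Throughout, $d\ge3$. A sample is a pair $(x_i,y_i)$ with $y_i=f(x_i)+\xi_i$ and independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$. Samples are \emph{uniform} if the $x_i$ are independent and uniform on $\Sp$. They are \emph{adaptive} if $x_i$ may depend on earlier samples and on internal randomness. Function norms refer to the uniform probability measure, and $\|A\|$ is the operator norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless a subscript indicates otherwise. The symbol $\tO$ hides constants and powers of logarithms of the parameters, where the constants and powers depend only on $\alpha$. We write $\ell_k=1+d\ln(k+1)$ and $\tau=1/(d-2)$.

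\section{Related Works}\label{sec:related}

The closest work is \cite{DM}. We know of no later improvement of its bound.

\paragraph{Recovery of Gaussian fields.} Huang and Wang \cite{HW} find the order of the optimal $L_q$-error, $1\le q\le\infty$, for Gaussian measures on Sobolev spaces of the sphere. There the dimension is fixed and the values are noiseless. Yang, Bhattacharya and Pati \cite{YBP} prove frequentist supremum-norm rates for Gaussian process regression. The $L_2$-error is much better understood. Our sample size formula has the form of the self-consistent equation for $L_2$ learning curves \cite{SH}, and staircases and sharp constants on high-dimensional spheres appear in \cite{GMMM,LDZL}.

\paragraph{Sampling and least squares.} We control the fitted and the discarded frequencies through one weighted feature vector, an idea of Krieg and Ullrich \cite{KU}. Removing a logarithm by Kadison--Singer subsampling, as we do for chosen points, follows \cite{NSU,DKU}. See \cite{KU26} for a survey. Subsampling does not reduce the number of random points that must be drawn.

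\paragraph{Sample covariances.} For general bounded vectors, order $D\ln D$ samples suffice \cite{Rud} and can be necessary. The logarithm disappears under moment bounds that do not grow with $D$ \cite{SV,Tik}, but harmonics of growing degree violate such bounds. Our proof builds on the barrier method \cite{BSS}, its randomized form \cite{SV}, and the power potentials of \cite{ALO,LS}. The additional ingredient is a second potential, a logarithmically high power of a quadratic form of the resolvent.

\paragraph{Suprema of random harmonics.} Bounds in fixed dimension are given in \cite{BL,MV}. The upper bound $O(\sqrt{d\ln(k+1)})$ for a single normalized harmonic follows from a classical net argument; see for example \cite[Lemma A.2]{Gho}. Our two-sided formula rests on Fernique's theorem \cite{Fer}, and its doubly exponential blocks are familiar from random Fourier series \cite{MP}.

\section{Preliminaries on Spherical Harmonics}\label{sec:prelim}

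The following facts can be found in \cite[Chapter 2]{AH}. The space $\Y_k$ of degree-$k$ harmonics has dimension $N_k=\frac{2k+d-2}{k+d-2}\binom{k+d-2}{k}$. Let $(Y_{kj})_j$ be an orthonormal basis of $\Y_k$ and $\Pi_k$ the projection onto it. The subscript ``$\le k$'' denotes the sum over degrees up to $k$. The Legendre polynomials $P_k$, normalized by $P_k(1)=1$, satisfy $|P_k|\le1$ on $[-1,1]$ and the addition formula
\begin{equation}\label{eq:add}
\textstyle\sum_jY_{kj}(x)Y_{kj}(x')=N_kP_k(x^\top x').
\end{equation}
By the Funk--Hecke formula, an operator whose kernel depends only on $x^\top x'$ acts as a scalar on each $\Y_k$.

\paragraph{Isotropic Gaussian fields.} The field with eigenvalues $\lambda_k\ge0$ is $f=\sum_{k,j}\sqrt{\lambda_k}\,z_{kj}Y_{kj}$, where the $z_{kj}$ are independent standard Gaussians. Its degree-$k$ energy is $s_k=N_k\lambda_k$, and its covariance is $\kappa(x^\top x')$ with $\kappa=\sum_ks_kP_k$. We use the following standard results \cite{Bog,LT}; for (d) see \cite{Fer} and \cite[Chapter 6]{vH}.

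\begin{fact}\label{fact:gauss}
Let $h$ be a continuous centered Gaussian process on $\Sp$.
\begin{enumerate}
\item[(a)] (Anderson.) For any fixed function $g$, $\|h+g\|_\infty$ stochastically dominates $\|h\|_\infty$. Also, $\E\|h\|_\infty$ is monotone in the covariance with respect to the positive semidefinite order.
\item[(b)] If $\sup_x\E h(x)^2\le V$, then $\|h\|_\infty\le\E\|h\|_\infty+\sqrt{2V\ln(1/\delta)}$ with probability at least $1-\delta$.
\item[(c)] The mean and the median of $\|h\|_\infty$ agree up to absolute constant factors.
\item[(d)] (Fernique.) If $h$ is isotropic, then $\E\sup h\gtrsim\int_0^\infty\sqrt{\ln \mathsf N(r)}\,dr$. Here $\mathsf N(r)$ is the covering number of $\Sp$ at radius $r$ in the metric $(\E(h(x)-h(x'))^2)^{1/2}$.
\end{enumerate}
\end{fact}

\section{Main Results}\label{sec:main}

Group the positive degrees into blocks $B_j=\{k:2^j\le\log_2(k+1)<2^{j+1}\}$, $j\ge0$. For a nonnegative sequence $v=(v_k)_{k\ge0}$, put
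\[
\Psi(v)=\sqrt{v_0}+\sqrt d\,\sum_{j\ge0}2^{j/2}\Big(\sum_{k\in B_j}v_k\Big)^{1/2}.
\]
Our only assumption on the field is $\Psi(s)<\infty$. By Lemma~\ref{lem:sup} below, this holds exactly when $f$ has bounded sample paths, and then $f$ is continuous. For $t>0$, define an effective dimension, a sample size and an error level:
\[
D(t)=\sum_kN_k\min\{1,\lambda_k/t\},\qquad m(t)=\frac{\sigma^2}{t}+D(t),\qquad \Err(t)=\Psi\big((N_k\min\{\lambda_k,t\})_k\big).
\]
As $t$ grows, $\Err(t)$ increases continuously from $0$ to $\Psi(s)\asymp\E\|f\|_\infty$. The next theorem therefore covers all accuracies.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$, all spectra, all $\sigma\ge0$, $t>0$ and $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Every algorithm that uses $n\le m(t)/20$ adaptive samples has $\|f-g\|_\infty\ge c\,\Err(t)$ with probability at least $1/2$.
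\item[(b)] Suppose that $\Err(t)\le\sigma$ or $D(t)\le e^d$. Given $n\ge C\,m(t)\ln(1/\delta)$ uniform samples, Algorithm~\ref{alg:ls} achieves $\|f-g\|_\infty\le C\,\Err(t)\sqrt{\ln(1/\delta)}$ with probability at least $1-\delta$.
\item[(c)] In the remaining case, the conclusion of (b) holds with $CD(t)\ln D(t)$ further uniform samples. It also holds for a suitable fixed design of at most $C\,m(t)$ points.
\end{enumerate}
Parts (b) and (c) remain true if the $\lambda_k$ are only upper bounds on the eigenvalues.
\end{theorem}

\begin{algorithm}[ht]
\caption{Least Squares on the Degrees above a Threshold}\label{alg:ls}
\begin{algorithmic}[1]
\State \textbf{Input:} the sequence $(\lambda_k)$, a threshold $t$, and samples $(x_i,y_i)_{i\le n}$.
\State Set $H\gets\{k:\lambda_k\ge t\}$.
\State \textbf{Return} $g\in\argmin\big\{\sum_i(h(x_i)-y_i)^2:h\in\bigoplus_{k\in H}\Y_k\big\}$.
\end{algorithmic}
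\end{algorithm}

Unit noise with $\epsilon\le1$, as in \cite{DM}, always falls under (b). The logarithm in (c) cannot be removed in general (Proposition~\ref{prop:log}). When the error is small compared with the noise, the constant factors disappear too.

\begin{theorem}\label{thm:exact}
Let $\sigma>0$, $n\ge1$ and $t=\sigma^2/n$. Let $\Phi_n$ be the expected supremum norm of the isotropic field with eigenvalues $\lambda_kt/(\lambda_k+t)$, so that $\Phi_n\asymp\Err(t)$.
\begin{enumerate}
\item[(a)] Every algorithm that uses $n$ adaptive samples has $\E\|f-g\|_\infty\ge\Phi_n$.
\item[(b)] For $\eta,\delta\in(0,1/2)$ there is $c_{\eta,\delta}>0$, depending on nothing else, with the following property. If $\Phi_n\le c_{\eta,\delta}\,\sigma$, then with probability at least $1-\delta$ over uniform $x_1,\dots,x_n$, the posterior mean $g$ satisfies
$\E[\|f-g\|_\infty\mid x_1,\dots,x_n]\le(1+\eta)\Phi_n$.
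\end{enumerate}
\end{theorem}

\subsection{Instantiation of Theorem~\ref{thm:main} on Decaying Spectra}

Let $n^*(\epsilon)$ be the least number of samples with which some algorithm reaches $L_\infty$-error at most $\epsilon$ with probability $3/4$. Every statement about $n^*$ below holds both for uniform and for adaptive samples. We begin with the hypothesis of \cite[Theorem 4.2]{DM}.

\begin{corollary}\label{cor:power}
Fix $\alpha>0$.
\begin{enumerate}
\item[(a)] Let $\sigma=1$, $d\ge2+2/\alpha$, $\epsilon\le1$, and $\lambda_k\le c_0^2N_k^{-1-\alpha}$ with $c_0\ge1$. Algorithm~\ref{alg:ls} reaches error $\epsilon$ with probability $1-\delta$ from $\tO\big(c_0^{-2}(c_0^2d/\epsilon^2)^{(1+\alpha)/(\alpha-\tau)}\big)$ uniform samples. For $c_0/\epsilon\le e^d$ this equals
\[
\tO\big(c_0^{2/\alpha}(d/\epsilon^2)^{1+1/\alpha}\big).
\]
\item[(b)] Let $\lambda_k=N_k^{-1-\alpha}$ and $\epsilon=d^{-\gamma}$, where $\gamma\ge0$ is fixed and $(1+2\gamma)/\alpha>1$ is not an integer. For all large $d$ and all $\sigma\ge0$,
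\[
n^*(\epsilon)\asymp_{\alpha,\gamma}d^{\lfloor(1+2\gamma)/\alpha\rfloor}\Big(1+\frac{\sigma^2d}{\epsilon^2}\Big).
\]
\end{enumerate}
\end{corollary}

The next corollary settles the case $\alpha=0$.

\begin{corollary}\label{cor:zero}
Let $\sigma=1$.
\begin{enumerate}
\item[(a)] Take one field with $\kappa(1)\le1$ in each dimension. Then $n^*(\epsilon)\le(d/\epsilon)^{O(1)}$ for all $\epsilon\le1$ and all large $d$ if and only if there are constants $\alpha,A>0$ such that $\lambda_k\le d^AN_k^{-1-\alpha}$ for all $k$ and all large $d$.
\item[(b)] Let $\kappa(u)=\sum_jb_ju^j$ be independent of $d$, with $b_j\ge0$ and $\sum_jb_j<\infty$, and fix $\epsilon>0$. Unless $\kappa$ is a polynomial, $n^*(\epsilon)$ grows faster than every power of $d$. For the RBF kernel $\kappa(u)=e^u$, we have $n^*(\epsilon)=d^{(1+o(1))\ln d/\ln\ln d}$.
\end{enumerate}
\end{corollary}

The kernels in (b) satisfy the decay condition with $\alpha=0$. Their energy above degree $r$ is at most $\sum_{j>r}b_j$ in every dimension. Hence a fixed $L_2$-error is reached from polynomially many samples by estimating the coefficients up to a fixed degree. So $L_2$- and $L_\infty$-recovery separate at $\alpha=0$.

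Finally we turn to the deterministic hypotheses of \cite[Theorem 4.1]{DM}.

\begin{theorem}\label{thm:fixed}
Let $\sigma=1$, $\alpha>0$, $d\ge2+4/\alpha$, $c_1,c_2\ge1$ and $\epsilon\le1$. Suppose a fixed continuous $f$ satisfies
\[
\|\Pi_kf\|_2\le c_1N_k^{-\alpha/2}\quad(k\ge0),\qquad\|\Pi_kf\|_\infty\le c_2\sqrt{\ln(k+1)}\,\|\Pi_kf\|_2\quad(k\ge1).
\]
Then $f$ can be recovered to $L_\infty$-error $\epsilon$ with probability $1-\delta$ from
\[
\tO\Big(\frac{d}{\epsilon^2}\Big(\frac{c_1c_2}{\epsilon}\Big)^{\omega}\Big)\ \text{uniform samples},\qquad\omega=\frac{2+2\tau}{\alpha-2\tau}=\frac2\alpha+O_\alpha(1/d).
\]
Conversely, for each integer $r>1/\alpha$ and all large $d$, success probability $3/4$ on this class requires $\Omega_{\alpha,r}(d\epsilon^{-2}(c_1c_2/\epsilon)^{2/\alpha})$ adaptive samples, for $c_1=2$ and some $c_2\asymp\sqrt d$, $\epsilon\asymp_{\alpha,r}d^{(1-\alpha r)/2}$.
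\end{theorem}

The corollaries are proved in Appendix~\ref{app:missing} and Theorem~\ref{thm:fixed} in Appendix~\ref{app:fixed}.

\subsection{Proof of the Upper Bounds}

We need two lemmas. The first is proved in Appendix~\ref{app:sup}.

\begin{lemma}\label{lem:sup}
An isotropic Gaussian field $h$ with energies $v_k=\E\|\Pi_kh\|_2^2$ satisfies $\E\|h\|_\infty\asymp\Psi(v)$. If $\Psi(v)<\infty$, then $h$ is almost surely continuous.
\end{lemma}

For the second, take weights $w_k\in[0,1]$ with $D=\sum_kN_kw_k<\infty$, and define
\[
\psi(x)=(\sqrt{w_k}\,Y_{kj}(x))_{k,j},\qquad W=\E\,\psi(x)\psi(x)^\top,\qquad\hW=\frac1n\sum_{i=1}^n\psi(x_i)\psi(x_i)^\top.
\]
The operator $W$ is diagonal with entries $w_k$, and $\|\psi(x)\|^2=D$ for all $x$ by \eqref{eq:add}.

\begin{lemma}\label{lem:design}
Let $\eta,\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] For $n\ge C_\eta D\ln((2+D)/\delta)$ uniform points, $\|\hW-W\|\le\eta$ with probability at least $1-\delta$. If $D\le e^d$, then $n\ge C_\eta D\ln(1/\delta)$ suffices. The constant $C_\eta$ depends only on $\eta$.
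\item[(b)] For every $n_0\ge4800(D+1)$ there are $n\in[0.9n_0,1.1n_0]$ points with $\|\hW-W\|\le1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Take $w_k=\min\{1,\lambda_k/t\}$, so that $D=D(t)$.

\emph{Step 1: the design is good.} We claim that $n\ge\sigma^2/t$ and, with probability at least $1-\delta/2$, $\|\hW-W\|\le1/2$. If $\Err(t)\le\sigma$, Lemma~\ref{lem:psi}(c) gives $D\ln(2+D)\lesssim\Err(t)^2/t\le m(t)$. So Lemma~\ref{lem:design}(a) applies in all the cases with uniform samples. For the fixed design, where $D>1$, use Lemma~\ref{lem:design}(b) with $n_0=9600\,m(t)$.

\emph{Step 2: the error on a good design.} Fix the points. Let $T$ be the complement of $H$, and split $f=f_H+f_T$ by degrees. Then $f_T=\sqrt t\,\langle z,\psi_T\rangle$, where $z$ is a centered Gaussian sequence with covariance at most $I$. Since $W_{HH}=I$ and $W_{HT}=0$, we have $\|\hW_{HH}^{-1}\|\le2$ and $\|\hW_{HT}\|\le1/2$. By the normal equations, the coefficient vector of $g-f_H$ is
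\[
\hW_{HH}^{-1}\Big(\sqrt t\,\hW_{HT}\,z+\frac1n\sum_i\xi_i\psi_H(x_i)\Big).
\]
Its covariance is at most $tI+(\sigma^2/n)\hW_{HH}^{-1}\preceq3tI$. Therefore $g-f=(g-f_H)-f_T$ is a centered Gaussian field with covariance at most $6tW$. The isotropic field with covariance $tW$ has energies $N_k\min\{\lambda_k,t\}$. So Fact~\ref{fact:gauss}(a) and Lemma~\ref{lem:sup} give $\E\|g-f\|_\infty\lesssim\Err(t)$. The pointwise variance is at most $6tD\lesssim\Err(t)^2$, and Fact~\ref{fact:gauss}(b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Take $w_k=\lambda_k/(\lambda_k+t)$. The field defining $\Phi_n$ has covariance kernel $t\langle\psi(x),\psi(x')\rangle$. Lemmas~\ref{lem:sup} and~\ref{lem:psi}(c) give $D\ln(2+D)\lesssim\Phi_n^2/t\le c_{\eta,\delta}^2\,n$. For small $c_{\eta,\delta}$, Lemma~\ref{lem:design}(a) then yields $\|\hW-W\|\le\eta$ with probability $1-\delta$.

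We can write $f=\sqrt t\,\langle z,\psi\rangle$, where $z$ has prior precision $I-W$. The samples add $(tn/\sigma^2)\hW=\hW$ to this precision. Hence, given the points, $f-g$ is centered Gaussian with covariance kernel
\[
t\,\langle\psi(x),(I-W+\hW)^{-1}\psi(x')\rangle .
\]
Since $(I-W+\hW)^{-1}\preceq(1-\eta)^{-1}I$, Fact~\ref{fact:gauss}(a) bounds the expected error by $(1-\eta)^{-1/2}\Phi_n\le(1+\eta)\Phi_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}

The following lemma is not specific to the sphere. Its first two hypotheses already imply the third with $\beta=0$, and in that generality the logarithm is needed. The lemma says that any polynomial saving removes it.

\begin{lemma}\label{lem:cov}
Let $\beta,\eta\in(0,1)$. Let $\psi$ be a random vector in a separable real Hilbert space with
\[
\|\psi\|^2\le D,\qquad W=\E\psi\psi^\top\preceq I,\qquad\E\langle u,\psi\rangle^4\le D^{1-\beta}\|u\|^4\ \text{ for all }u.
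\]
Let $\hW$ be the average of $\psi_i\psi_i^\top$ over $n$ independent copies. Then $\E\|\hW-W\|\le\eta$ for all $n\ge L_{\beta,\eta}D$. Without the fourth moment hypothesis, the same holds for $n\ge L_\eta D\ln(2+D)$.
\end{lemma}

The proof adds the vectors one at a time with random signs, and rejects a vector if it would change the resolvent too much. Two supermartingales then show that, with high probability, nothing is ever rejected. The next lemma verifies the moment hypothesis. Both are proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:four}
If $d\ge99$ and $D\le e^d$, then $\E_x\langle u,\psi(x)\rangle^4\le D^{1-1/300}\|u\|^4$ for all $u$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
(a) Lemmas~\ref{lem:cov} and~\ref{lem:four} give $\E\|\hW-W\|\le\eta/4$ in both cases. (If $d<99$ and $D\le e^d$, then $\ln(2+D)$ is bounded.) The norm $\|\hW-W\|$ is the supremum of the empirical process indexed by the functions $\langle u,\psi\rangle^2$, $\|u\|\le1$. These are bounded by $D$ and have second moment at most $D$. By Talagrand's inequality \cite{Bou}, with probability $1-\delta$,
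\[
\|\hW-W\|\le2\,\E\|\hW-W\|+O\Big(\sqrt{D\ln(1/\delta)/n}+D\ln(1/\delta)/n\Big)\le\eta.
\]

(b) We use \cite[Theorem 1.4]{KLS}: for vectors $u_i$ and independent finitely supported scalars $\zeta_i$, some outcome satisfies
$\|\sum_i(\zeta_i-\E\zeta_i)u_iu_i^\top\|\le4\|\sum_i\mathrm{Var}(\zeta_i)(u_iu_i^\top)^2\|^{1/2}$.
By (a), there are $M\ge n_0$ points with $\|\hW-W\|\le1/10$. Put $u_i=(\psi(x_i),1)$, so that $\|u_i\|^2=D+1$ and $\|\sum_iu_iu_i^\top\|\le3M$. Taking $\zeta_i$ Bernoulli with mean $n_0/M$ gives a subset $J$ with
\[
\Big\|\frac1{n_0}\sum_{i\in J}u_iu_i^\top-\frac1M\sum_{i\le M}u_iu_i^\top\Big\|\le4\sqrt{3(D+1)/n_0}\le\frac1{10}.
\]
The last coordinate shows that $|J|/n_0\in[0.9,1.1]$. The others show that $\|n_0^{-1}\sum_{J}\psi(x_i)\psi(x_i)^\top-W\|\le1/5$. Normalizing by $|J|$ instead gives a deviation of at most $(1/5+1/10)/0.9=1/3$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

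\paragraph{Lower bounds for adaptive samples.} The posterior under an arbitrary design is not isotropic. The following lemma restores isotropy with no loss. It adapts the classical averaging argument for projections \cite{Rudin}.

\begin{lemma}\label{lem:avg}
Let $E$ be the sum of finitely many spaces $\Y_k$, let $z$ be a standard Gaussian vector in $E$, and let $A:E\to E$ be linear. With $a_k=\tr(\Pi_kA)/N_k$, we have $\E\|Az\|_\infty\ge\E\|\sum_ka_k\Pi_kz\|_\infty$.
\end{lemma}
\begin{proof}
Let $U$ be the action on $E$ of a Haar-random element of $O(d)$. It preserves the supremum norm and the law of $z$. By Jensen's inequality,
$\E\|Az\|_\infty=\E\|UAU^{-1}z\|_\infty\ge\E\|\bar Az\|_\infty$, where $\bar A=\E\,UAU^{-1}$.
The kernel of $\bar A$ depends only on $x^\top x'$, so $\bar A$ is a scalar on each $\Y_k$. Since $U$ commutes with $\Pi_k$, taking traces identifies this scalar as $a_k$.
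\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exact}(a) and~\ref{thm:main}(a)]
\emph{Step 1: reduction to the posterior.} Reveal all components of $f$ above some degree $K$ to the algorithm, and condition on them and on its internal randomness. This leaves the same problem for the truncated spectrum, on $E=\bigoplus_{k\le K,\,\lambda_k>0}\Y_k$. As $K\to\infty$, the truncated versions of $D(t)$, $\Err(t)$ and $\Phi_n$ converge to the original ones; for $\Phi_n$, apply Lemma~\ref{lem:sup} to the tail. From now on the spectrum is truncated.

Let $\Lambda=\sum_k\lambda_k\Pi_k$, and let $Z_i\in E$ represent evaluation at $x_i$. By \eqref{eq:add}, $\|\Pi_kZ_i\|_2^2=N_k$. Each query is determined by the earlier answers. Conditioning on one answer at a time therefore shows that the posterior is Gaussian, with the same covariance $\Sigma$ as if the points had been fixed in advance. By Fact~\ref{fact:gauss}(a) and (c), it suffices to bound $\E\|\Sigma^{1/2}z\|_\infty$ from below for every fixed set of $n$ points.

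\emph{Step 2: the effect of noise.} If $\sigma>0$, then $\Sigma^{-1}=\Lambda^{-1}+\sigma^{-2}\sum_iZ_iZ_i^\top$. Thus $\tr(\Pi_k\Sigma^{-1})/N_k=\lambda_k^{-1}+n/\sigma^2$, whatever the points are. Apply Jensen's inequality for $x\mapsto x^{-1/2}$ to the eigenvalues of $\Sigma^{-1}$, giving a unit eigenvector $e$ the weight $\|\Pi_ke\|_2^2/N_k$. This yields
\[
\tr(\Pi_k\Sigma^{1/2})/N_k\ge(\lambda_k^{-1}+n/\sigma^2)^{-1/2}.
\]
Lemma~\ref{lem:avg} with $A=\Sigma^{1/2}$ and Fact~\ref{fact:gauss}(a) now prove Theorem~\ref{thm:exact}(a). If $n\le\sigma^2/t$, the square of the right side is at least $\frac12\min\{\lambda_k,t\}$, and Lemma~\ref{lem:sup} gives Theorem~\ref{thm:main}(a).

\emph{Step 3: the effect of dimension.} Otherwise $n\le m(t)/20$ forces $n\le D(t)/10$. For large $K$ we then have $n\le D/8$, where $D$ is the truncated effective dimension. Let $Q$ be the orthogonal projection onto the span of the $\Lambda^{1/2}Z_i$, and put $A=\Lambda^{1/2}(I-Q)$. Then $AA^\top$ is the noiseless posterior covariance, so $\Sigma\succeq AA^\top$. In Lemma~\ref{lem:avg} we get $a_k=\sqrt{\lambda_k}(1-p_k)$, where $p_k=\tr(\Pi_kQ)/N_k\in[0,1]$ and $\sum_kN_kp_k\le n$.

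Let $S=\{k:p_k>1/2\}$ and $v_k=N_k\min\{\lambda_k,t\}$. Lemmas~\ref{lem:avg} and~\ref{lem:sup} give
\[
\E\|\Sigma^{1/2}z\|_\infty\gtrsim\Psi(v\one_{S^c}).
\]
Since $\Psi$ is subadditive, it remains to show $\Psi(v\one_S)\lesssim\Psi(v\one_{S^c})$. Assume $S\ne\emptyset$ and let $r=\max S$. We have $\sum_{k\in S}N_k\le2n\le D/4$. By Lemma~\ref{lem:dim}(a), the degrees $k$ with $(k+1)^2\le r+1$ have total dimension at most $N_r\le D/4$. As $v_k\le tN_k$ and $\sum_kv_k=tD$, the degrees in neither set carry mass at least $tD/2$. Each of them has $\ell_k\ge\ell_r/2$. By Lemma~\ref{lem:psi}(b),
\[
\Psi(v\one_{S^c})^2\gtrsim\ell_r\,tD\gtrsim\Psi(v\one_S)^2.\qedhere
\]
\end{proof}

\paragraph{A lower bound for uniform samples in low dimension.} Outside the range of Theorem~\ref{thm:main}(b), uniform samples can be worse than chosen points. The cause is the familiar one of holes in the sample; compare \cite{KS}.

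\begin{proposition}\label{prop:log}
Let $d=3$, $\sigma=0$ and $\lambda_k=(1+k(k+1))^{-2}$. As $t\to0$, reaching error $O(\Err(t))$ with constant probability requires $\Omega(D(t)\ln D(t))$ uniform samples.
\end{proposition}
\begin{proof}
Summing over dyadic ranges of $k$ with Lemma~\ref{lem:psi} gives $D=D(t)\asymp t^{-1/2}$ and $\Err(t)^2\asymp(\ln D)/D$. So it suffices to show that $n$ uniform samples leave an error $\gtrsim(\ln n)/\sqrt n$ with probability $1-o(1)$.

Take $\Theta(n/\ln n)$ disjoint caps of measure $(\ln n)/(4n)$, with radius $\rho\asymp\sqrt{(\ln n)/n}$. Each is empty with probability at least $n^{-1/3}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $\sqrt n$ caps are empty with probability $1-o(1)$. The Cameron--Martin norm of the field is $\|(I-\Delta)h\|_2$, where $\Delta$ is the spherical Laplacian. A smooth bump of height one in a cap has norm $O(1/\rho)$. Hence the empty caps support functions $e_j$ that are orthonormal for this norm and have central values $\gtrsim\rho$. Write $f=\sum_jz_je_j+f'$ with standard Gaussians $z_j$ independent of each other and of $f'$. The observed values depend only on $f'$. By Anderson's inequality, the largest error at the centers is $\gtrsim\rho\sqrt{\ln n}$ with probability $1-o(1)$.
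\end{proof}

\section{Conclusion}

The curve $t\mapsto(m(t),\Err(t))$ describes optimal $L_\infty$-recovery of every bounded isotropic Gaussian field on $\Sp$, $d\ge3$. We have not tried to optimize the absolute constants. Two questions remain open.
\begin{enumerate}
\item When $D(t)>e^d$ and $\Err(t)>\sigma$, our general bounds for uniform samples differ by a factor of at most $\ln D(t)$. For which spectra is this factor needed?
\item Can the leading constant of Theorem~\ref{thm:exact} be attained without knowing the spectrum?
\end{enumerate}

\appendix
\section{Missing Proofs}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:cov}}

The Hilbert--Schmidt norm gives $\E\|\hW-W\|\le D/\sqrt n$. This proves both claims for bounded $D$, so we may assume that $D$ exceeds any given function of the fixed parameters. Also, $\E\|\hW-W\|$ is nonincreasing in $n$, because $\hW$ is the average of its leave-one-out versions. For the first claim we may therefore take $n=\lceil LD\rceil\le D^2$, with $L$ chosen below.

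\paragraph{Step 1: reduction to dimension $D^3$.} Split $\psi=(\psi',\psi'')$, where $\psi'$ is the component in the eigenspaces of $W$ with eigenvalue at least $D^{-2}$. Since $\tr W\le D$, the vector $\psi'$ has at most $D^3$ coordinates. It inherits the hypotheses. The Gram matrix of the $\psi_i''$ has diagonal entries at most $D$, and its off-diagonal entries have second moment $\tr((W'')^2)\le1/D$. Bounding the off-diagonal part by its Frobenius norm gives
\[
\E\|\hW''\|\le D/n+D^{-1/2}.
\]
Moreover $\|W''\|\le D^{-2}$, and the off-diagonal block of $\hW-W$ has norm at most $(\|\hW'\|\|\hW''\|)^{1/2}$. By Cauchy--Schwarz it suffices to treat $\psi'$, with $\eta/2$ in place of $\eta$. So assume the dimension is at most $D^3$. The matrix Bernstein inequality \cite{Tro} now gives $\E\|\hW-W\|\lesssim\sqrt{D\ln D/n}+D\ln D/n$, which is the second claim.

\paragraph{Step 2: a process with rejections.} Put $\phi_i=\psi_i/\sqrt D$. Then
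\[
\|\phi_i\|\le1,\qquad\E\phi_i\phi_i^\top\preceq I/D,\qquad\E\langle u,\phi_i\rangle^4\le D^{-1-\beta}\|u\|^4.
\]
Let $\varepsilon_i$ be independent random signs. Set $q=\lceil10/\beta\rceil$, take a constant $\theta\in(0,1/(4q)]$, and put
\[
\mu=\frac{6q\theta}{D},\qquad p=\frac{\beta\ln D}{8\theta}\ge5\ln D.
\]
Start from $G_0=(\theta/e)I$. At step $i$, write $\phi=\phi_i$, $R=(G_{i-1}^{-1}+\mu I)^{-1}$ and $a=\phi^\top R\phi$. If $a>\theta$, \emph{reject} the step and set $G_i=R$. Otherwise set
\[
G_i=(R^{-1}-\varepsilon_i\phi\phi^\top)^{-1}=R+b\,R\phi\phi^\top R,\qquad b=\frac{\varepsilon_i}{1-\varepsilon_ia}.
\]
Every $G_i$ is positive definite because $\theta<1$. Acceptance does not depend on $\varepsilon_i$. On acceptance, $|b|\le2$ and $\E_{\varepsilon_i}b=a/(1-a^2)\le2\theta$. If no step is rejected, then $G_n^{-1}\succ0$ says that
\begin{equation}\label{eq:barrier}
\textstyle\sum_i\varepsilon_i\phi_i\phi_i^\top\preceq(e/\theta+n\mu)I.
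\end{equation}
Below, $\E_i$ denotes expectation given the first $i-1$ steps.

\paragraph{Step 3: a crude bound on $\|G_i\|$.} On acceptance, expand $\tr((R+bR\phi\phi^\top R)^q)$. Each of the $\binom qr$ terms with $r\ge1$ rank-one factors equals $b^r\prod_{j=1}^r\phi^\top R^{1+e_j}\phi$, for positive integers $e_j$ with sum $q$. H\"older's inequality for the spectral measure of $R$ at $R^{1/2}\phi$, which has mass $a$, bounds the product by $a^{r-1}\phi^\top R^{q+1}\phi$. Since $2q\theta\le1$,
\[
\E_{\varepsilon_i}\tr G_i^q-\tr R^q\le\Big(2q\theta+\sum_{r\ge2}\binom qr2^r\theta^{r-1}\Big)\phi^\top R^{q+1}\phi\le6q^2\theta\,\phi^\top R^{q+1}\phi.
\]
This also holds on rejection. Averaging over $\phi$ and using the convexity of $x^{-q}$ gives
\[
\E_i\tr G_i^q\le\tr R^q+q\mu\tr R^{q+1}\le\tr G_{i-1}^q.
\]
So $\tr G_i^q$ is a nonnegative supermartingale that starts below $D^3$. Let $i^*$ be the first $i$ with $\|G_i\|>D^{\beta/2}$. The maximal inequality gives $\Pr(i^*\le n)\le D^{3-q\beta/2}\le D^{-2}$.

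\paragraph{Step 4: a fine bound in each direction.} Fix $u\neq0$ with $\|u\|\le1$, and consider a step $i\le i^*$. Put
\[
\rho=\frac{\|Ru\|^2}{u^\top Ru}\le\|R\|\le D^{\beta/2},\qquad J=\frac{(u^\top R\phi)^2}{u^\top Ru}.
\]
Then $J\le a$ by Cauchy--Schwarz, $\E_iJ\le\rho/D$, and $\E_iJ^2\le D^{-1-\beta}\rho^2$. On acceptance, $u^\top G_iu=(1+bJ)\,u^\top Ru$ and
\[
(1+bJ)^p\le e^{pbJ}\le1+pbJ+2p^2J^2e^{2p\theta}.
\]
Since $e^{2p\theta}=D^{\beta/4}$, averaging over $\varepsilon_i$ and then over $\phi$ gives
\[
\frac{\E_i(u^\top G_iu)^p}{(u^\top Ru)^p}\le1+\frac{p\rho}{D}\big(2\theta+2pD^{-\beta/4}\big)\le1+p\mu\rho\le(1+\mu\rho)^p.
\]
The middle inequality holds because $pD^{-\beta/4}\le\theta$ for large $D$. On the other hand, $G_{i-1}-R=\mu G_{i-1}R\succeq\mu R^2$, so $u^\top G_{i-1}u\ge(1+\mu\rho)\,u^\top Ru$. Therefore $(u^\top G_{i\wedge i^*}u)^p$ is a supermartingale. Markov's inequality gives
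\[
\Pr(i\le i^*,\ u^\top G_{i-1}u>\theta)\le e^{-p}\le D^{-5}.
\]

\paragraph{Step 5: conclusion.} The vector $\phi_i$ is independent of the first $i-1$ steps, so the last bound applies to $u=\phi_i$. As $R\preceq G_{i-1}$, some step is rejected with probability at most $D^{-2}+nD^{-5}\le2D^{-2}$. Hence \eqref{eq:barrier} and its version with all signs reversed both hold with probability at least $1-4D^{-2}$. On the remaining event we use $\|\frac1n\sum_i\varepsilon_i\psi_i\psi_i^\top\|\le D$. By symmetrization,
\[
\E\|\hW-W\|\le2\,\E\Big\|\frac1n\sum_i\varepsilon_i\psi_i\psi_i^\top\Big\|\le2\Big(\frac{e}{\theta L}+6q\theta+\frac4D\Big).
\]
Choosing first $\theta$ small, then $L$ large, and then $D$ large makes this at most $\eta/2$.\qed

\subsection{Proof of Lemma~\ref{lem:four}}

Let $\nu=d-1\ge98$ and $\beta=1/300$. Beckner's inequality \cite{Bec} with exponent $4$ states that, for functions $h$ on $\mathbb S^\nu$,
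\[
\|h\|_4^2\le\sum_k\gamma_k\|\Pi_kh\|_2^2,\qquad\gamma_k=\frac{\Gamma(\nu/4)\,\Gamma(k+3\nu/4)}{\Gamma(3\nu/4)\,\Gamma(k+\nu/4)}=\prod_{j=0}^{k-1}g_j,\qquad g_j=\frac{3\nu+4j}{\nu+4j}.
\]
Applied to $h=\langle u,\psi\rangle$, it reduces the lemma to showing $(w_k\gamma_k)^2\le D^{1-\beta}$ for all $k$. Put $r_j=(\nu+j)/(1+j)$ and $M_k=\prod_{j<k}r_j=\binom{k+d-2}{k}$. Since $M_k\le N_k$, we have $w_kM_k\le D$.

For $x=j/\nu\le1$, the identity $(1+x)(1+4x)^2-x(3+4x)^2=1$ gives
\[
\frac{g_j^2}{r_j}=1-\frac{1-(3+4x)^2/\nu}{(1+x)(1+4x)^2}\le1-\frac{1/2}{50}=0.99.
\]
As $g_j^2\le9$, it follows that $g_j^2\le9^\beta(0.99\,r_j)^{1-\beta}\le r_j^{1-\beta}$. So for $k\le\nu$ we have $\gamma_k^2\le M_k^{1-\beta}$, and hence $(w_k\gamma_k)^2\le(w_kM_k)^{1-\beta}\le D^{1-\beta}$.

For $k>\nu$, note that $g_j-1=\frac{\nu/2}{\nu/4+j}\le\frac{\nu-1}{1+j}=r_j-1$ for all $j$. Thus $\gamma_k/M_k$ is nonincreasing. Also $M_\nu=\frac12\binom{2\nu}{\nu}\ge4^\nu/(4\nu+2)\ge e^d\ge D$. Therefore
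\[
(w_k\gamma_k)^2\le D^2\gamma_\nu^2/M_\nu^2\le D^2M_\nu^{-1-\beta}\le D^{1-\beta}.
\]
This proves the lemma.\qed

\subsection{Proof of Corollary~\ref{cor:power}}

(a) Run the algorithm with the upper bounds $c_0^2N_k^{-1-\alpha}$ and $t=c_0^2X^{-1-\alpha}$, where $X\ge1$. Split the degrees into the shells of Lemma~\ref{lem:dim}(b). By Lemma~\ref{lem:psi} and $\tau\le\alpha/2$,
\begin{equation}\label{eq:power}
\Err(t)\lesssim c_0\sum_{i\ge0}\Big(d(i+1)2^{i\tau}\min\{2^{-\alpha i},2^iX^{-1-\alpha}\}\Big)^{1/2}\lesssim_\alpha c_0\sqrt{d\,X^{\tau-\alpha}\ln(2X)}.
\end{equation}
So some $X=\tO((c_0^2d/\epsilon^2)^{1/(\alpha-\tau)})$ gives $\Err(t)\le1$ and $C\Err(t)\sqrt{\ln(1/\delta)}\le\epsilon$. Then $D(t)\lesssim\Err(t)^2/t\le1/t$, so $m(t)\lesssim c_0^{-2}X^{1+\alpha}$, and Theorem~\ref{thm:main}(b) applies. The last claim follows from $(1+\alpha)/(\alpha-\tau)=1+1/\alpha+O_\alpha(1/d)$.

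(b) Here constants may depend on $\alpha$ and $\gamma$. Let $r=\lfloor(1+2\gamma)/\alpha\rfloor\ge1$, so that $N_{\le r}\asymp N_r\asymp d^r$. Take $t=a\epsilon^2/(dN_r)$ for a constant $a>0$. Since $\alpha r<1+2\gamma$, we have $\lambda_r/t\to\infty$. Summing over shells as in \eqref{eq:power} gives
\[
\Psi(s\one_{k>r})^2\lesssim d^{1-\alpha(r+1)}\ln d=o(\epsilon^2).
\]
By Lemma~\ref{lem:psi}(b), also $\sum_{k>r}s_k=o(\epsilon^2/d)$. For large $d$ it follows that $\Err(t)\asymp\sqrt a\,\epsilon$, $D(t)\asymp d^r$ and $D(t)\le e^d$. Hence $m(t)\asymp d^r(1+\sigma^2d/(a\epsilon^2))$. Apply Theorem~\ref{thm:main}(a) with $a$ large and Theorem~\ref{thm:main}(b) with $a$ small.\qed

\subsection{Proof of Corollary~\ref{cor:zero}}

For $t=\lambda_k>0$ we have $D(t)\ge N_k$ and $\Err(t)^2\gtrsim\ell_ks_k$. So Theorem~\ref{thm:main}(a) gives an absolute $c'\in(0,1)$ such that
\begin{equation}\label{eq:single}
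\epsilon^2\le c'\ell_ks_k\quad\Longrightarrow\quad n^*(\epsilon)\ge N_k/20.
\end{equation}

(a) Sufficiency is Corollary~\ref{cor:power}(a). Conversely, suppose $n^*(\epsilon)\le(d/\epsilon)^B$. Taking $\epsilon^2=c's_k\le1$ in \eqref{eq:single} gives $s_k\lesssim_Bd^2N_k^{-2/B}$, as required.

(b) The kernel $(x^\top x')^j$ is positive semidefinite and equals one on the diagonal. So $u^j$ is a convex combination of $P_0,\dots,P_j$. The leading coefficient of $P_j$ is $\prod_{i=2}^j\frac{2i+d-4}{i+d-3}\le2^j$, so $P_j$ has weight at least $2^{-j}$ in this combination. Hence
\[
s_k\ge2^{-k}b_k,\qquad\sum_{l\ge k}s_l\le\sum_{j\ge k}b_j.
\]
For each fixed $k\ge1$ with $b_k>0$ we get $\ell_ks_k\to\infty$. So \eqref{eq:single} gives $n^*(\epsilon)\gtrsim_kd^k$ for large $d$, which proves the first claim.

Now let $b_j=1/j!$, fix $\eta\in(0,1)$, and put $k_\pm=\lceil(1\pm\eta)\ln d/\ln\ln d\rceil$. Then $k_\pm!=d^{1\pm\eta+o(1)}$, and both $N_{k_\pm}$ and $N_{\le k_\pm}$ are $d^{(1+o(1))k_\pm}$. Since $\ell_{k_-}s_{k_-}\to\infty$, we have $n^*(\epsilon)\ge N_{k_-}/20$. For $t=1/(d^2N_{\le k_+})$, Lemma~\ref{lem:psi} gives
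\[
\Err(t)\lesssim\sqrt{\ell_{k_+}}\big/d+\sum_{l>k_+}\sqrt{\ell_l/l!}=o(1),
\]
while $m(t)\le(1+e)/t$. Theorem~\ref{thm:main}(b) gives $n^*(\epsilon)\lesssim d^2N_{\le k_+}$. Finally let $\eta\to0$.\qed

\section{Learning a Fixed Function}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Step 1: truncation.} Let $X\ge2$ be a power of two, and let $k$ be the largest degree with $N_k<X$. Sum the two hypotheses over the shells of Lemma~\ref{lem:dim}(b). Since $\tau\le\alpha/4$,
\[
\|f-\Pi_{\le k}f\|_\infty\lesssim_\alpha c_1c_2X^{\tau-\alpha/2}\sqrt{\ln X},\qquad\|\Pi_{\le k}f\|_\infty\lesssim_\alpha c_1c_2,\qquad N:=N_{\le k}\lesssim X^{1+\tau}.
\]
Choose the least $X$ for which the first bound is at most $\epsilon/2$. Then $N=\tO((c_1c_2/\epsilon)^\omega)$ and $\ell_k=\tO(d)$.

\emph{Step 2: residual correction.} We iterate a Monte Carlo projection, a device used for $L_2$-approximation in \cite{WW}. Let $Z(x,x')=\sum_{l\le k}N_lP_l(x^\top x')$. Given $g\in\Y_{\le k}$ and $n'$ fresh samples, set
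\[
g^+=g+\frac1{n'}\sum_{i=1}^{n'}(y_i-g(x_i))\,Z(x_i,\cdot).
\]
Then $g^+\in\Y_{\le k}$ and $\E g^+=\Pi_{\le k}f$. Write $e(g)=\|g-\Pi_{\le k}f\|_\infty$. We have $|Z|\le N$ and $\E Z(x_i,x)^2=N$. So at a fixed $x$, each summand has $j$-th absolute moment at most $j!\,(2e(g)+4)^jN^{j-1}$ for $j\ge2$. Apply Bernstein's inequality and a union bound over the net of Lemma~\ref{lem:net}. With $L=\ell_k+\ln(1/\delta')$ and $n'\ge NL$, we get with probability $1-\delta'$ that
\[
e(g^+)\lesssim(e(g)+2)\sqrt{NL/n'}.
\]
Thus a batch of size $O(NL)$ gives $e(g^+)\le(e(g)+2)/2$. Starting from $g=0$, we reach $e(g)\le3$ after $J=O_\alpha(\ln(2c_1c_2))$ batches. One more batch, of size $O(NL/\epsilon^2)$, gives $e(g)\le\epsilon/2$. Taking $\delta'=\delta/(J+1)$ proves the upper bound.

\emph{Step 3: the lower bound.} Consider the field whose only nonzero eigenvalue is $\lambda_r=N_r^{-1-\alpha}$. For large $d$, with probability at least $0.9$, we have $\|f\|_2N_r^{\alpha/2}\in[1/2,2]$ and, by Lemma~\ref{lem:sup} and Markov's inequality, $\|f\|_\infty\lesssim\sqrt{\ell_r}N_r^{-\alpha/2}$. On this event the hypotheses hold with $c_1=2$ and $c_2\asymp\sqrt d$. So an algorithm for the class succeeds on the field with probability at least $0.9\cdot3/4>1/2$. By Theorem~\ref{thm:main}(a) with $t=\lambda_r$, at accuracy $\epsilon=c\Err(t)/2\asymp_r\sqrt d\,N_r^{-\alpha/2}$ it needs at least $N_r^{1+\alpha}/20\asymp_{\alpha,r}d\epsilon^{-2}(c_1c_2/\epsilon)^{2/\alpha}$ samples.
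\end{proof}

\section{Suprema of Isotropic Fields}\label{app:sup}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
Write $V_j=\sum_{k\in B_j}v_k$.

\emph{Upper bound.} The part of $h$ with degrees in $B_j$ is a polynomial with pointwise variance $V_j$. By Lemma~\ref{lem:net}, its supremum norm is at most twice a maximum of $e^{O(d2^j)}$ absolute values of Gaussians. So its expectation is $O(\sqrt{d2^jV_j})$. Summing over $j$ and adding degree zero gives $\E\|h\|_\infty\lesssim\Psi(v)$. If this is finite, the series of blocks converges uniformly almost surely.

\emph{Lower bound.} Dropping independent components does not increase $\E\|h\|_\infty$, so we may assume that $v$ has finite support. Clearly $\E\|h\|_\infty\ge\E|\Pi_0h|\gtrsim\sqrt{v_0}$.

Laplace's formula \cite[Chapter 2]{AH} reads $P_k(u)=\E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Note that $\E\zeta^2=1/(d-1)\le1/2$. If $k\in B_j$ and $1-u^2\ge2^{-2^j}$, then $k(1-u^2)\ge1/2$, and
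\[
|P_k(u)|\le\E\big(1-(1-u^2)(1-\zeta^2)\big)^{k/2}\le\E e^{-(1-\zeta^2)/4}\le1-\tfrac15\E(1-\zeta^2)\le\tfrac9{10}.
\]
For such $u=x^\top x'$ it follows that $\E(h(x)-h(x'))^2=2\sum_kv_k(1-P_k(u))\ge V_j/5$.

For uniform $x'$, the variable $1-(x^\top x')^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law has an increasing likelihood ratio with respect to $\mathrm{Beta}(\frac{d-1}2,1)$, so its distribution function at $y$ is at most $y^{(d-1)/2}$. Hence every ball of radius $r<\sqrt{V_j/5}$ in the canonical metric has measure at most $2^{-2^j(d-1)/2}$, and $\ln\mathsf N(r)\gtrsim d2^j$. A finite sum of distinct terms $2^{j/2}$ is comparable to its largest term. Therefore
\[
\sqrt{\ln\mathsf N(r)}\gtrsim\sum_j\sqrt{d2^j}\;\one\big\{r<\sqrt{V_j/5}\big\}.
\]
Integrating over $r$ and applying Fact~\ref{fact:gauss}(d) gives $\E\|h\|_\infty\gtrsim\sum_j\sqrt{d2^jV_j}$.
\end{proof}

\section{Helper Lemmas}

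\begin{lemma}\label{lem:net}
For each $k$ there is a set $\mathcal C\subset\Sp$ with $\ln|\mathcal C|\lesssim\ell_k$ such that $\|h\|_\infty\le2\max_{\mathcal C}|h|$ for all $h\in\Y_{\le k}$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. On each great circle, $h$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality for such polynomials, $h$ is $k\|h\|_\infty$-Lipschitz in the geodesic distance. Take a geodesic $1/(2k)$-net, of size at most $(1+2\pi k)^d$.
\end{proof}

\begin{lemma}\label{lem:dim}
(a) We have $k+1\le N_k\le N_{\le k}\le(k+1)^d$. If $(k+1)^2\le r+1$, then $N_{\le k}\le N_r$.

(b) The shell $S_i=\{k:2^i\le N_k<2^{i+1}\}$ has $O(2^{i\tau})$ elements, and $\ell_k\lesssim d(i+1)$ on $S_i$.
\end{lemma}
\begin{proof}
The formula for $N_k$ gives
\[
\frac{N_{k+1}}{N_k}=\frac{(2k+d)(k+d-2)}{(2k+d-2)(k+1)}\ge1+\frac{d-2}{k+1}.
\]
So $N_k/(k+1)$ is nondecreasing. This gives $N_k\ge k+1$, and $N_{\le k}\le(k+1)N_k\le(k+1)^2N_r/(r+1)$ for $k\le r$. Counting monomials gives $N_{\le k}\le(k+1)^d$. This proves (a) and the bound on $\ell_k$.

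Next, $N_k\ge\binom{k+d-2}{d-2}\ge(1+\tau k)^{1/\tau}$. For $k\in S_i$ this implies $\tau(k+1)\le2^{(i+1)\tau}$, and so $N_{k+1}/N_k\ge1+2^{-(i+1)\tau}$. Hence $|S_i|\le1+2^{(i+1)\tau}$.
\end{proof}

\begin{lemma}\label{lem:psi}
(a) $\Psi$ is monotone and countably subadditive, and $\Psi(av)=\sqrt a\,\Psi(v)$ for $a>0$.

(b) $\Psi(v)^2\gtrsim\sum_k\ell_kv_k$. If $v_k=0$ for all $k>r$, then $\Psi(v)^2\lesssim\ell_r\sum_kv_k$.

(c) If $w_k\in[0,1]$ and $D=\sum_kN_kw_k<\infty$, then $D\ln(2+D)\lesssim\Psi((N_kw_k)_k)^2$.
\end{lemma}
\begin{proof}
Part (a) follows from the same properties of the square root. For (b), note that $\ell_k\asymp d2^j$ on $B_j$. The first bound follows by dropping cross terms, and the second by summing a geometric series. For (c), the degrees with $N_{\le k}\le D/2$ contribute at most $D/2$ to $D$. Every other degree has $\ell_k\ge1+\ln N_{\le k}\gtrsim\ln(2+D)$ by Lemma~\ref{lem:dim}(a). Now apply (b).
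\end{proof}

\end{document}
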